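# The error bar of an approximate quantum state: sharp constants for Haar-random states and for the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

Paini, Kalev, Padilha and Ruck estimate expectation values from random single-qubit measurements. They propose a simple seminorm $\|O\|_2$ as an approximation to the single-shot standard deviation of their linear estimator. We determine how accurate this approximation is over all observables at once, including those that depend on the state. For a Haar-random pure state of $N$ qubits, the smallest and largest values of $\mathrm{Var}/\|O\|_2^2$ converge in probability, as $N\to\infty$, to $0.625\ldots$ and $2.908\ldots$. These are the extreme roots of $3\lambda^3-15\lambda^2+21\lambda-8$, and we construct observables attaining both limits. Over arbitrary states the extremes are $(1\pm1/\sqrt3)^N(1+o(1))$. The largest ratio is exponential for every matrix product state of bounded bond dimension, but is at most $5+o(1)$ for some of polynomial bond dimension. With a fixed readout error rate in $(0,1/2)$, both Haar limits become $1$.

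## 1 Introduction

Random single-qubit measurements give a classical record of a quantum state that can be reused for observables chosen after the experiment. This record is called an approximate quantum state in [1] and a classical shadow in [2]. The number of snapshots needed for an observable is governed by the variance of its estimator, which depends on the unknown state. One would therefore like an error bar that can be computed from the observable alone.

Reference [1] offers two candidates. The first is a rigorous bound, obtained by adding the absolute values of all cross terms between Pauli monomials. The second drops the cross terms. If $O=\sum_i a_iP_i$ and the monomial $P_i$ has weight $r_i$, it reads

$$\|O\|_2^2=\sum_{i\neq0}3^{r_i}a_i^2 .$$

The difference can be exponential. For a projector onto a computational basis state, the rigorous variance bound is of order $(3/2)^N$, whereas $\|O\|_2<1$. In support of the smaller quantity, [1] shows that the cross terms vanish on average over states, and controls their fluctuations for these projectors.

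That argument fixes the observable before drawing the state. In practice the state comes first, and the observables of interest often depend on it, as in fidelity estimation or variational optimisation. A union bound cannot reverse the order, because observables have $4^N$ parameters and a pure state has only $O(2^N)$.

We show that, for all but a doubly exponentially small fraction of pure states and for large $N$, the standard deviation lies between $0.79\|O\|_2$ and $1.71\|O\|_2$ for every observable simultaneously. We find the optimal constants. We also determine the worst case over states, and the order of the entanglement needed for a bounded ratio. All statements concern the linear estimator of [1]. Proofs are in the appendices.

## 2 The variance and the seminorm

### 2.1 One qubit

A snapshot consists of a uniformly random direction $\vec n$ and the outcome $m=\pm1$ of measuring $\vec\sigma\cdot\vec n$. The vector $v=m\vec n$ has density $\mathrm{Tr}[\rho(1+v\cdot\vec\sigma)]$ with respect to the uniform probability measure $dv$ on the sphere. The estimator is $R[1]=1$ and $R[\sigma_\alpha]=3v_\alpha$, extended linearly.

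The functions $\phi_0=1$ and $\phi_\alpha=\sqrt3\,v_\alpha$, $\alpha=1,2,3$, are orthonormal for $dv$. Their matrix of second moments in the state $\rho$ is $\sum_{i=0}^3\mathrm{Tr}[\rho\sigma_i]\,T_i$, where

$$T_0=1,\qquad T_\alpha=\frac{|0\rangle\langle\alpha|+|\alpha\rangle\langle0|}{\sqrt3}$$

act on $\mathbb C^4$. Its eigenvalues lie between $\kappa_-=1-1/\sqrt3$ and $\kappa_+=1+1/\sqrt3$.

### 2.2 $N$ qubits

A snapshot $(v_1,\dots,v_N)$ has density $p_\rho=\mathrm{Tr}[\rho\bigotimes_k(1+v_k\cdot\vec\sigma)]$. For a multi-index $i$, put $\phi_i=\prod_k\phi_{i_k}(v_k)$ and $T_i=\bigotimes_kT_{i_k}$. The estimator is $R[O]=\sum_i3^{r_i/2}a_i\phi_i$. We record its coefficients in the vector

$$f_O=\sum_i3^{r_i/2}a_i|i\rangle\in\mathcal V=(\mathbb C^4)^{\otimes N}.$$

Then $\|f_O\|^2=a_0^2+\|O\|_2^2$, and

$$\mathbb E_\rho R[O]^2=\langle f_O|G(\rho)|f_O\rangle,\qquad G(\rho)=\sum_i\mathrm{Tr}[\rho P_i]\,T_i. \tag{1}$$

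Norms without a subscript are Euclidean or operator norms. We study

$$\nu_-(\rho)=\min_O\frac{\mathrm{Var}_\rho R[O]}{\|O\|_2^2},\qquad \nu_+(\rho)=\max_O\frac{\mathrm{Var}_\rho R[O]}{\|O\|_2^2},$$

where $O$ ranges over Hermitian operators that are not multiples of the identity. Averaging $M$ snapshots divides each variance by $M$. Only moments of degree at most three in each $v_k$ enter (1), so all our results also hold for the random Pauli measurements of [2].

**Theorem 1 (arbitrary states).** *Every $N$-qubit state satisfies*

$$\kappa_-^N\le\nu_-(\rho)\le\nu_+(\rho)\le\kappa_+^N .$$

*A pure product state attains both bounds up to a factor $1+o(1)$.*

Theorem 1 already extends the fluctuation estimate of [1] from basis projectors to any fixed observable. Let $O$ be traceless with $\|O\|_2=1$. Its second moment is $\langle\psi|X|\psi\rangle$ for an operator with $0\le X\le\kappa_+^N$ and $\mathrm{Tr}X=2^N$. Over Haar-random $\psi$ this has mean $1$ and variance at most $4^{-N}\mathrm{Tr}X^2\le(\kappa_+/2)^N<0.79^N$. The mean of $\langle O\rangle^2$ is at most $2^{-N}$. So the ratio tends to $1$ in probability if $O$ is chosen independently of $\psi$.

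Our main result describes what happens without this independence. Let

$$\Lambda=\begin{pmatrix}1&1/\sqrt2&1/\sqrt6\\ 1/\sqrt2&2&1/\sqrt3\\ 1/\sqrt6&1/\sqrt3&2\end{pmatrix}.$$

Its eigenvalues are the roots of $3\lambda^3-15\lambda^2+21\lambda-8$. The extreme ones are $\lambda_-=0.6253\ldots$ and $\lambda_+=2.9084\ldots$.

**Theorem 2 (Haar-random states).** *There is $c>0$ such that the following holds for all sufficiently large $N$. A Haar-random pure state $\psi$ satisfies*

$$\lambda_--e^{-cN}\le\nu_-(\psi)\le\nu_+(\psi)\le\lambda_++e^{-cN}$$

*with probability at least $1-\exp(-e^{cN})$. Both constants are optimal: with probability at least $1-e^{-cN}$, we have $|\nu_\pm(\psi)-\lambda_\pm|\le e^{-cN}$.*

The extremal observables are explicit. Let $u$ be a real unit eigenvector of $\Lambda$ for $\lambda_\pm$. Let $P_i$ run over the non-identity monomials on the last $N-1$ qubits, and set

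$$O_\psi=\frac{u_1}{\sqrt3}\,\sigma_z\otimes1+\sum_{i\ne0}3^{-r_i}\Big(\sqrt{\tfrac23}\,u_2\langle1\otimes P_i\rangle_\psi\,\sigma_z+\sqrt2\,u_3\langle\sigma_z\otimes P_i\rangle_\psi\,1\Big)\otimes P_i . \tag{2}$$

The ratio for $O_\psi$ converges in probability to $\lambda_\pm$.

The proof represents the random matrix $G(\psi)$ by an operator on a bosonic Fock space, where $\mathcal V$ is coupled to pairs of particles. Entanglement monogamy on each qubit prevents $\mathcal V$ from interacting appreciably with more than one pair. The one-pair problem splits into blocks, and $\Lambda$ gives the extreme variances.

## 3 Entanglement and readout errors

The experiments in [1] use weakly entangled states and have imperfect readout, so we consider these two effects next. We say that a pure state on a chain has bond dimension at most $\chi$ if its Schmidt rank across each of the $N-1$ cuts is at most $\chi$.

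**Theorem 3 (matrix product states).**

*(a) Let $m=\lceil2\log_2\chi\rceil+1$. Every pure state of bond dimension at most $\chi$ satisfies*

$$\nu_+\ge\frac23\exp\Big(\frac{\lfloor(N-1)/m\rfloor}{4\cdot6^m}\Big).$$

*(b) There are a constant $K$ and $N$-qubit pure states of bond dimension at most $N^K$ with $\nu_+\le5+o(1)$.*

In particular, $\chi\le N^{1/6}$ forces $\nu_+\ge\exp(N^{1/8})$ for large $N$. Measured by $\log\chi$, the least entanglement for which $\|O\|_2$ can bound all standard deviations up to a constant factor is therefore $\Theta(\log N)$.

Now suppose that each outcome is flipped independently with probability $p_{\rm err}$, and put $\mu=1-2p_{\rm err}$.

**Theorem 4 (readout errors).** *Fix $p_{\rm err}\in(0,1/2)$. There is $c>0$ such that, for sufficiently large $N$, a Haar-random pure state satisfies*

$$\big|\mathrm{Var}\,R[O]-\|O\|_2^2\big|\le e^{-cN}\|O\|_2^2\quad\text{for all }O$$

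*with probability at least $1-\exp(-e^{cN})$. Here the variance refers to the noisy data.*

Readout errors multiply the mean of each monomial by $\mu^{r_i}$ [1]. Replacing $a_i$ by $\mu^{-r_i}a_i$ removes this bias. On the event of Theorem 4, the corrected estimator has variance $(1+o(1))\sum_{i\ne0}(3/\mu^2)^{r_i}a_i^2$, uniformly in $O$.

## 4 Related work

*Averaged shadow norms.* On traceless observables, $\|O\|_2$ is the single-qubit case of the locally scrambled, or average, shadow norm [3,4]. This norm is used as a measure of typical performance in [5], which also isolates the state-dependent correction. Reference [6] compares best, worst and average variances for general measurement frames, with explicit results for global 3-designs. Worst-case bounds for local measurements in terms of locality and operator norm are in [2]. Hayashi [7] studies the shadow covariance matrix and recovers its spectrum from data for a fixed selection of observables. We know of no earlier dimension-independent comparison, for single-qubit measurements on typical states, that covers all observables simultaneously.

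*Metrology with random states.* References [8,9] study the Fisher information that randomised measurements retain on Haar-random states. This concerns tangent directions to the pure states, rather than the full covariance of the linear estimator.

*Methods.* Bounding Gaussian matrices through operators on Fock space is an established idea, developed systematically in [10]. General matrix chaos inequalities [11] involve logarithms of the dimension, which here are powers of $N$. The reduction to one pair is what gives exact constants. The induction for Theorem 1 follows the idea behind multiplicativity for entanglement-breaking maps [12]. Inequality (3) below is a standard tool in monogamy arguments [13]. The domain-wall expansion in App. C follows the treatment of random tensor networks in [14]. Other senses in which polynomial bond dimension imitates a random vector are discussed in [15].

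## 5 Conclusions and outlook

For typical pure states of many qubits, the rigorous seminorm of [1] can be replaced by $1.71\|O\|_2$ for every observable. No factor below $\sqrt{\lambda_+}$ suffices. Without an assumption on the state, the optimal factor is asymptotic to $\kappa_+^{N/2}$.

We have not optimised the convergence rates, and make no quantitative claim from Theorems 2 and 4 at the experimental sizes of [1]. Theorem 3(b) gives only an upper bound. It remains open whether states of polynomial bond dimension attain $\lambda_\pm$, and whether random circuits of logarithmic depth give a bounded ratio.

## References

1. M. Paini, A. Kalev, D. Padilha, B. Ruck, *Estimating expectation values using approximate quantum states*, arXiv:2011.04754.
2. H.-Y. Huang, R. Kueng, J. Preskill, *Predicting many properties of a quantum system from very few measurements*, arXiv:2002.08953.
3. H.-Y. Hu, S. Choi, Y.-Z. You, *Classical shadow tomography with locally scrambled quantum dynamics*, arXiv:2107.04817.
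4. K. Bu, D. E. Koh, R. J. Garcia, A. Jaffe, *Classical shadows with Pauli-invariant unitary ensembles*, arXiv:2202.03272.
5. C. Bertoni et al., *Shallow shadows: expectation estimation using low-depth random Clifford circuits*, arXiv:2209.12924.
6. L. Innocenti et al., *Shadow tomography on general measurement frames*, arXiv:2301.13229.
7. M. Hayashi, *Covariance spectra of classical shadows: finite-sample recovery for selected observables*, arXiv:2606.00527.
8. L. Mao, S. Chen, H.-Y. Huang, J. Preskill, S. Zhou, *Near-optimal quantum metrology with few-qubit measurements*, arXiv:2608.01617.
9. W. Li, J. Liu, *The exact information cost of randomized measurements in quantum metrology*, arXiv:2611.00599.
10. A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang, *Matrix concentration and equivalent operators on Fock spaces*, arXiv:2610.01982.
11. A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel, *Matrix chaos inequalities and chaos of combinatorial type*, arXiv:2412.18468.
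12. C. King, *Maximal p-norms of entanglement breaking channels*, Quantum Inf. Comput. 3, 186 (2003).
13. M. Tomamichel, S. Fehr, J. Kaniewski, S. Wehner, *A monogamy-of-entanglement game with applications to device-independent quantum cryptography*, New J. Phys. 15, 103002 (2013).
14. P. Hayden et al., *Holographic duality from random tensor networks*, JHEP 11 (2016) 009.
15. C. Camaño, E. N. Epperly, R. A. Meyer, J. A. Tropp, *Linear algebra at exponential scale via tensor network dimension reduction*, arXiv:2606.15350.

## Appendix A. One qubit

For positive semidefinite operators $Z_1,\dots,Z_s$,

$$\Big\|\sum_kZ_k\Big\|\le\max_k\|Z_k\|+(s-1)\max_{k\ne k'}\|Z_k^{1/2}Z_{k'}^{1/2}\|. \tag{3}$$

Indeed, the sum has the same norm as the block matrix $(Z_k^{1/2}Z_{k'}^{1/2})_{k,k'}$. Note also that $\|Z^{1/2}Z'^{1/2}\|$ is monotone in each argument.

Identify $\mathbb C^2\otimes\mathbb C^2$ with the $2\times2$ matrices through $|x\rangle|y\rangle\leftrightarrow|x\rangle\langle y|$. Define operators $w,w'$ on $\mathbb C^4\otimes\mathbb C^2\otimes\mathbb C^2$, and a map $\gamma$ from $\mathbb C^4$ into this space, by

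$$w(h\otimes X)=\tfrac12\sum_iT_ih\otimes\sigma_iX,\qquad w'(h\otimes X)=\tfrac12\sum_iT_ih\otimes X\sigma_i,\qquad \gamma h=\tfrac12\sum_iT_ih\otimes\sigma_i .$$

Thus $w$ couples $\mathbb C^4$ to the first $\mathbb C^2$, and $w'$ couples it to the second.

Write $|i,j\rangle=|i\rangle\otimes\sigma_j/\sqrt2$. The Pauli multiplication rule splits the 16-dimensional space into the following orthogonal subspaces, each invariant under $w$ and $w'$.

- The vectors $\omega_\pm=(|0,0\rangle\pm3^{-1/2}\sum_\alpha|\alpha,\alpha\rangle)/\sqrt2$ span two lines. We have $w=w'=1$ on $\omega:=\omega_+$, and $w=w'=0$ on $\omega_-$.
- The vectors $\sum t_{\alpha\beta}|\alpha,\beta\rangle$ with $t$ symmetric and traceless span five dimensions. There $w=w'=1/2$.
- For each $\alpha$ there is a three-dimensional block with orthonormal basis $e_\alpha=|\alpha,0\rangle$, $e'_\alpha=|0,\alpha\rangle$, $e''_\alpha=\frac{\mathrm i}{\sqrt2}\sum_{\beta,\delta}\epsilon_{\beta\alpha\delta}|\beta,\delta\rangle$. On it,

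$$w,\;w'=\frac12\begin{pmatrix}1&\sqrt{1/3}&0\\ \sqrt{1/3}&1&\pm\sqrt{2/3}\\ 0&\pm\sqrt{2/3}&1\end{pmatrix},$$

with eigenvalues $1,1/2,0$.

In particular $0\le w,w'\le1$. We need three further facts.

**(A1)** We have $\gamma|0\rangle=\omega$ and $\gamma|\alpha\rangle=e_\alpha/\sqrt2+e'_\alpha/\sqrt6$. Hence $\gamma^\dagger\gamma=\mathrm{diag}(1,\frac23,\frac23,\frac23)$. For both $w$ and $w'$, the vector $\gamma|\alpha\rangle$ has squared component $1/3$ on the eigenvalue $1$, and $1/3$ on the eigenvalue $1/2$. Since $\frac{1/3}{1}+\frac{1/3}{1/2}=1$, we get $\gamma\gamma^\dagger\le w$ and $\gamma\gamma^\dagger\le w'$.

**(A2)** On $\omega^\perp$, $\|w^{1/2}w'^{1/2}\|^2\le7/12$. On a three-dimensional block the left side is at most $\mathrm{Tr}\,ww'=7/12$. On the other blocks it is at most $1/4$.

**(A3)** Let $w_1,w_2$ couple the same $\mathbb C^4$ to two different copies of $\mathbb C^2$, and define $w'_1,w'_2$ likewise. There is $\theta\in[1/\sqrt2,1)$ bounding the norms of

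$$w_1^{1/2}w_2^{1/2},\qquad w_1'^{1/2}w_2'^{1/2},\qquad w^{1/2}|0\rangle\langle0|,\qquad w'^{1/2}|0\rangle\langle0| .$$

The last two norms equal $1/\sqrt2$, because $\langle0|w|0\rangle=\langle0|w'|0\rangle=1/2$. If the first were $1$, then $w_1$ and $w_2$ would fix a common vector. The operator $\sum_\alpha T_\alpha\otimes S_\alpha$, with $S_\alpha=\sigma_\alpha\otimes1+1\otimes\sigma_\alpha$, would then have eigenvalue $2$. But its norm is $(\|\sum_\alpha S_\alpha^2\|/3)^{1/2}=\sqrt{8/3}<2$. Transposing the Pauli matrices gives the claim for $w'$.

## Appendix B. $N$ qubits

### B.1 Proof of Theorem 1

We show by induction that $\kappa_-^N\mathrm{Tr}\rho\le G(\rho)\le\kappa_+^N\mathrm{Tr}\rho$ for all $\rho\ge0$. Section 2.1 gives the case $N=1$. In general,

$$G(\rho)=\int dv\;\phi(v)\phi(v)^T\otimes G(\rho_v),\qquad \rho_v=\mathrm{Tr}_1[(1+v\cdot\vec\sigma)_1\,\rho]\ge0 .$$

By induction, this lies between $\kappa_-^{N-1}G(\rho_1)\otimes1$ and $\kappa_+^{N-1}G(\rho_1)\otimes1$, where $\rho_1$ is the first marginal. The one-qubit bound completes the step.

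The variance is the minimum of (1) over $a_0$. Therefore

$$\lambda_{\min}(G)\le\nu_-\le\nu_+\le\|G\|, \tag{4}$$

which proves the bounds.

For sharpness, let every spin point along $+z$ and take $O=(1\pm\sigma_z/\sqrt3)^{\otimes N}$. Then $R[O]$ is a product of independent factors with mean $\kappa_\pm$ and second moment $2\kappa_\pm$, while $\|O\|_2^2=2^N-1$. The ratio is

$$\frac{(2\kappa_\pm)^N-\kappa_\pm^{2N}}{2^N-1}=\kappa_\pm^N(1+o(1)).\qquad\square$$

### B.2 The Fock representation

Let $\Pi_0$ project onto $|0\cdots0\rangle\in\mathcal V$, and put

$$\Sigma(G)=G-G\Pi_0G+\Pi_0 .$$

For a state $\rho$, the real symmetric matrix $\Sigma(G(\rho))$ fixes $|0\cdots0\rangle$. On the orthogonal complement it is the covariance matrix of the $\phi_i$, whose extreme eigenvalues are $\nu_\pm(\rho)$.

Let $\xi\in\mathcal H=(\mathbb C^2)^{\otimes N}$ have independent standard complex Gaussian entries. Then $\psi=\xi/\|\xi\|$ is Haar distributed. With $t=\|\xi\|^2/2^N$, define

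$$\widetilde G=t\,G(\psi)=\sum_{x,y}B_{xy}\bar\xi_x\xi_y,\qquad B_{xy}=2^{-N}\sum_i\langle x|P_i|y\rangle T_i .$$

These coefficients satisfy $B_{xy}^\dagger=B_{yx}$ and $\sum_xB_{xx}=1$. Moreover,

$$W:=\sum B_{xy}\otimes|x\rangle\langle y|=w^{\otimes N},\quad W':=\sum B_{xy}\otimes|y\rangle\langle x|=w'^{\otimes N},\quad \Gamma:=\sum B_{xy}\otimes|x\rangle|y\rangle=\gamma^{\otimes N}.$$

Take two families $\mathsf a_x,\mathsf b_x$ of bosonic annihilation operators, with vacuum $\Omega$. The operators $\mathsf a_y+\mathsf b_y^\dagger$ and their adjoints all commute. By Wick's formula, their vacuum moments are the moments of the $\xi_y$ and $\bar\xi_y$. Substituting them in $\widetilde G$ gives

$$\widehat G=1+A+A'+C+C^\dagger, \tag{5}$$

$$A=\sum B_{xy}\mathsf a_x^\dagger\mathsf a_y,\qquad A'=\sum B_{xy}\mathsf b_y^\dagger\mathsf b_x,\qquad C=\sum B_{xy}\mathsf a_x^\dagger\mathsf b_y^\dagger .$$

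Only the sectors $\mathcal V\otimes\mathcal S_n$, with $\mathcal S_n=\mathrm{Sym}^n\mathcal H\otimes\mathrm{Sym}^n\mathcal H$, can be reached from the vacuum. On such a sector $A=\sum_{k\le n}W_k$ and $A'=\sum_{l\le n}W'_l$. The subscript names the particle that is coupled to $\mathcal V$.

### B.3 One pair

On the sectors $n=0,1$, the compression of $\widehat G-1$ is

$$Y=\begin{pmatrix}0&\Gamma^\dagger\\ \Gamma&W+W'\end{pmatrix}.$$

For a set $S$ of qubits, let $\mathcal V_S$ be spanned by the $|i\rangle$ with support exactly $S$. Let $\mathcal K_S\subset\mathcal V\otimes\mathcal H\otimes\mathcal H$ have tensor factor $\omega^\perp$ on $S$ and $\mathbb C\omega$ elsewhere. By App. A, $Y=\bigoplus_SY_S$, where $Y_S$ acts on $\mathcal V_S\oplus\mathcal K_S$.

**Lemma 1.** *We have $1+Y_\emptyset=\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$. For $S\ne\emptyset$, the spectrum of $1+Y_S$ lies in $[\lambda_-,\lambda_+]$. For $|S|=1$, both endpoints have eigenvectors with a nonzero component in $\mathcal V_S$.*

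*Proof.* The first claim follows from $\gamma|0\rangle=\omega=w\omega=w'\omega$.

For $|S|=1$, the operator $1+Y_S$ equals $\Lambda$ on each span of $|\alpha\rangle,e_\alpha,e'_\alpha$. Its remaining eigenvalues are $1$ and $2$. An eigenvector of $\Lambda$ with vanishing first component would have eigenvalue $2\pm1/\sqrt3$, and neither value is an endpoint.

Let $j=|S|\ge2$. On this block, (A1) gives $\|\Gamma\|\le2/3$. By (A2) and (3), $\|W+W'\|\le1+(7/12)^{j/2}\le19/12$. Hence

$$Y_S\le\lambda_{\max}\begin{pmatrix}0&2/3\\2/3&19/12\end{pmatrix}<1.83<\lambda_+-1 .$$

For the lower bound, write

$$Y_S=\begin{pmatrix}0&\Gamma^\dagger/2\\ \Gamma/2&W\end{pmatrix}+\begin{pmatrix}0&\Gamma^\dagger/2\\ \Gamma/2&W'\end{pmatrix}.$$

For $s>0$, fact (A1) shows that $\Gamma^\dagger(W+s)^{-1}\Gamma$ and $\Gamma^\dagger(W'+s)^{-1}\Gamma$ act on $\mathcal V_S$ as the scalar

$$g_j(s)=3^{-j}\sum_{m=0}^j\binom jm\frac1{2^{-m}+s}.$$

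Since $(x/2+s)^{-1}\le2(x+s)^{-1}$, we have $g_{j+1}\le g_j$. At $s=0.18$, direct evaluation gives $g_2(s)<0.68<4s$. By the Schur complement criterion, each summand of $Y_S$ is at least $-0.18$. Thus $1+Y_S\ge0.64>\lambda_-$. $\square$

### B.4 Many pairs

Fix a small $\beta>0$. Let $Q$ project onto $\bigoplus_{|S|\le\beta N}\mathcal V_S$, and let $E$ project onto $\mathcal K=\bigoplus_{|S|\le\beta N}\mathcal K_S$. Write $E_{kl}$ for $E$ acting on $\mathcal V$ and particles $k,l$ of the unsymmetrised tensor product.

**Lemma 2.** *For a suitable $\beta$, there is $c_0>0$ such that the following operators have norm at most $\varepsilon=e^{-c_0N}$ for large $N$:*

1. *$W_k^{1/2}W_{k'}^{1/2}$ and $E_{kl}W_{k'}$ for $k\ne k'$; $W_l'^{1/2}W_{l'}'^{1/2}$ and $E_{kl}W'_{l'}$ for $l\ne l'$; and $E_{kl}E_{k'l'}$ for $(k,l)\ne(k',l')$;*
2. *$WQ$, $W'Q$ and $EQ$;*
3. *$\Gamma(1-Q)$ and $WW'(1-E)$.*

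*Proof.* Each of $Q$ and $E$ is a sum of at most $2^{H(\beta)N}$ product projectors, where $H$ is the binary entropy. Outside at most $\beta N$ qubits, their factors are $|0\rangle\langle0|$ and $\omega\omega^\dagger$, respectively. Also $\omega\omega^\dagger=\omega\omega^\dagger w^{1/2}=\omega\omega^\dagger w'^{1/2}$. Fact (A3) therefore bounds every operator in items 1 and 2 by $4^{H(\beta)N}\theta^{(1-2\beta)N}$. This decays exponentially when $\beta$ is small.

The operators in item 3 are block diagonal in $S$. By (A1) and (A2), their norms are at most $(2/3)^{\beta N/2}$ and $(7/12)^{\beta N/2}$. $\square$

From now on, compress (5) to $\mathcal V\otimes\mathcal S_{\le q}$, where $\mathcal S_{\le q}=\bigoplus_{n\le q}\mathcal S_n$ and $q=\lfloor e^{c_1N}\rfloor$. Write $X\approx X'$ if $\|X-X'\|\le\mathrm{poly}(q)\,\varepsilon$ for a fixed polynomial. All operators below have norm polynomial in $q$, and we use this relation a bounded number of times. For sufficiently small $c_1>0$, all resulting errors are therefore at most $\eta=e^{-c_0N/2}$.

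For $1\le n\le q$, define

$$U:\mathcal K\otimes\mathcal S_{n-1}\to\mathcal V\otimes\mathcal S_n,\qquad U=\frac1n\sum_{k,l=1}^n\pi_{kl}.$$

Here the isometry $\pi_{kl}$ inserts the two $\mathcal H$ factors of $\mathcal K$ at particle positions $k$ and $l$. Its range lies in that of $E_{kl}$. Equivalently, $U$ replaces $|x\rangle|y\rangle$ by $\mathsf a_x^\dagger\mathsf b_y^\dagger$.

Expanding the sums over particles and applying Lemma 2 gives

$$U^\dagger U\approx1,\qquad AU\approx UW,\qquad A'U\approx UW', \tag{6}$$

$$QU\approx0,\qquad AQ\approx A'Q\approx0,\qquad C\approx CQ=U\Gamma Q. \tag{7}$$

In (6), the terms with matching particle labels give the right-hand sides exactly, and item 1 bounds the rest. Equation (7) uses items 2 and 3. Its last expression is understood to vanish on the top sector $n=q$.

We also need

$$AA'\approx UWW'U^\dagger. \tag{8}$$

To see this, note that $U$ is $n\pi_{11}$ followed by symmetrisation. On symmetric vectors, therefore, $UWW'U^\dagger=\sum_{k,l}W_kW'_lE_{kl}$. Item 3 allows us to remove each $E_{kl}$, which leaves $AA'$.

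Now set

$$\mathcal D=(Q\mathcal V\otimes\mathcal S_{\le q})\oplus(\mathcal K\otimes\mathcal S_{\le q-1}),\qquad V(h,\varphi)=h+U\varphi .$$

Let $G_1$ act on $\mathcal D$ as $\bigoplus_{|S|\le\beta N}(1+Y_S)$ tensored with the identity on $\mathcal S_{\le q-1}$. On the remaining summand $Q\mathcal V\otimes\mathcal S_q$, let it be the identity.

**Lemma 3.** *There is an isometry $V_0\approx V$ such that, with $\Pi=1-V_0V_0^\dagger$,*

$$\widehat G\approx V_0G_1V_0^\dagger+\Pi\widehat G\Pi .$$

*On the range of $\Pi$, the spectrum of $\Pi\widehat G\Pi$ is within $\mathrm{poly}(q)\,\varepsilon$ of $[1,2]$.*

*Proof.* Equations (6) and (7) give $V^\dagger V\approx1$, so we may take $V_0=V(V^\dagger V)^{-1/2}$. They also give $CU\approx0$, $C^\dagger Q\approx0$ and $C^\dagger U\approx\Gamma^\dagger$. Hence

$$\widehat GQ\approx Q+U\Gamma Q,\qquad \widehat GU\approx U(1+W+W')+\Gamma^\dagger .$$

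These relations say that $\widehat GV\approx VG_1$. The block decomposition follows because $\widehat G$ is Hermitian.

Let $D=A+A'\ge0$. Since $\Pi U\approx0$, equations (7) and (8) give $\Pi C\approx0$ and $\Pi AA'\Pi\approx0$. In particular, $\Pi\widehat G\Pi\approx\Pi+\Pi D\Pi$.

By (3) and Lemma 2, $\|A\|,\|A'\|\le1+q\varepsilon$. Thus $A^2+A'^2\le(1+q\varepsilon)D$, and

$$(\Pi D\Pi)^2\le\Pi D^2\Pi\le\Pi D\Pi+\mathrm{poly}(q)\,\varepsilon .$$

It follows that $0\le\Pi D\Pi\le1+\mathrm{poly}(q)\,\varepsilon$. $\square$

### B.5 Proof of Theorem 2

Let $\Pi_0$ act on $\mathcal D$ through its first summand only. Then $V\Pi_0V^\dagger$ is exactly $\Pi_0\otimes1$ on the truncated Fock space. Lemma 3 yields

$$\Sigma(\widehat G)\approx V_0\Sigma(G_1)V_0^\dagger+\Pi\widehat G\Pi . \tag{9}$$

Passing from $G_1$ to $\Sigma(G_1)$ replaces each block $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$ by $\mathrm{diag}(1,2)$ and changes nothing else. Lemmas 1 and 3 now give

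$$\operatorname{spec}\Sigma(\widehat G)\subset[\lambda_--\eta,\lambda_++\eta],\qquad\|\widehat G\|\le2+\sqrt2+\eta .$$

*The uniform bound.* Let $\bar\lambda$ and $\Delta$ be the midpoint and half-length of $[\lambda_-,\lambda_+]$, and let $r=\lfloor q/2\rfloor$. Applying $\widehat G$ at most $2r$ times to the vacuum is unaffected by the truncation. Therefore

$$\mathbb E\,\mathrm{Tr}\big(\Sigma(\widetilde G)-\bar\lambda\big)^{2r}=\sum_i\big\|(\Sigma(\widehat G)-\bar\lambda)^r\,|i\rangle\otimes\Omega\big\|^2\le4^N(\Delta+\eta)^{2r}.$$

By Markov's inequality,

$$\|\Sigma(\widetilde G)-\bar\lambda\|\le(\Delta+\eta)(1+r^{-1/2})$$

except with probability at most $4^Ne^{-\sqrt r}$. The same argument gives $\|\widetilde G\|\le4$, with the same bound on the failure probability.

The scalar $t$ is the mean of $2^N$ independent unit exponential variables. Thus $|t-1|\le2^{-N/4}$ except with probability at most $2\exp(-2^{N/2}/4)$. On these events,

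$$\|\Sigma(G(\psi))-\Sigma(\widetilde G)\|=O(2^{-N/4}).$$

Since $r$ grows exponentially, the first assertion follows.

*Attainment.* Take $S=\{1\}$ and a real unit eigenvector $u$ of $\Lambda$ for $\lambda=\lambda_\pm$. The corresponding eigenvector of $1+Y_S$ has components

$$h=u_1|3,0,\dots,0\rangle,\qquad\varphi=(u_2e_3+u_3e_3')\otimes\omega^{\otimes(N-1)}=\sum_{x,y}\varphi_{xy}\otimes|x\rangle|y\rangle ,$$

with $u_1\ne0$. Under the correspondence of B.2, the Fock vector $V(h\otimes\Omega,\varphi\otimes\Omega)$ represents the random vector

$$F=h+\sum_{x,y}\varphi_{xy}(\bar\xi_x\xi_y-\delta_{xy})\in\mathcal V .$$

Equations (9) and (7) imply

$$\mathbb E\|(\Sigma(\widetilde G)-\lambda)F\|^2\le\eta^2,\qquad\mathbb E\|QF-h\|^2\le\eta^2 .$$

With probability at least $1-2\eta$, both norms are at most $\sqrt\eta$. Then $\|F\|\ge|u_1|-\sqrt\eta$, so $\Sigma(\widetilde G)$ has an eigenvalue within $O(\sqrt\eta)$ of $\lambda$. Hence $\Sigma(G(\psi))$ has one exponentially close to $\lambda$. Since $\lambda\ne1$, it belongs to the covariance block. Together with the uniform bound, this proves the second assertion.

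Finally, substitute $\omega=\frac12\sum_i3^{-r_i/2}|i\rangle\otimes\sigma_i$ in $F$. For the observable (2) this gives

$$\|F-tf_{O_\psi}\|=O\big(|t-1|+t\,|\langle\sigma_z\otimes1\rangle_\psi|\big),$$

which tends to zero in probability. So the ratio for $O_\psi$ converges to $\lambda$. $\square$

### B.6 Proof of Theorem 4

Readout errors replace $1+v\cdot\vec\sigma$ by $1+\mu\,v\cdot\vec\sigma$ in the density. They therefore replace $T_\alpha$ by $\mu T_\alpha$ in (1). Now $\|w\|=\|w'\|=(1+\mu)/2$ and $\|\gamma\|^2=(1+\mu^2)/2$. On the truncated space, (5) gives

$$\|\widehat G-1\|\le2q\Big(\frac{1+\mu}2\Big)^N+2q\Big(\frac{1+\mu^2}2\Big)^{N/2}.$$

Choose $c_1>0$ small enough, depending on $\mu$, that this decays exponentially. Then $\Sigma(\widehat G)$ is exponentially close to $\Sigma(1)=1$. The moment and normalisation arguments of B.5 apply with $\bar\lambda=1$ and $\Delta=0$. $\square$

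## Appendix C. Matrix product states

### C.1 Proof of Theorem 3(a)

Choose $n=\lfloor(N-1)/m\rfloor$ disjoint intervals of length $m$ that avoid the last qubit. The marginal $\rho_b$ on interval $b$ has rank at most $\chi^2\le2^{m-1}$. Let $p_b\le2^m$ be its snapshot density. Then

$$z_b:=\int(p_b-1)^2=\sum_{i\ne0}3^{-r_i}\mathrm{Tr}[\rho_bP_i]^2\ge3^{-m}(2^m\mathrm{Tr}\rho_b^2-1)\ge3^{-m}.$$

Also $\mathbb E_\psi(p_b-1)=z_b$ and $\mathbb E_\psi(p_b-1)^2\le2^mz_b$.

Put $s=2^{-m-2}$ and $g=\prod_b(1+s(p_b-1))$. Under the uniform measure, $\int g^2=\prod_b(1+s^2z_b)$. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ give

$$\log\frac{\mathbb E_\psi g^2}{\int g^2}\ge\sum_b(2s-2^{m+1}s^2-s^2)z_b\ge s\sum_bz_b\ge\frac n{4\cdot6^m}.$$

The function $g\,\phi_3(v_N)$ is affine in each $v_k$ and has uniform mean zero. It therefore equals $R[O]$ for a traceless $O$ with $\|O\|_2^2=\int g^2$.

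Given $v_1,\dots,v_{N-1}$, the last snapshot has the density of some one-qubit state. So $\phi_3(v_N)$ has conditional second moment $1$ and conditional variance at least $2/3$. Hence $\mathrm{Var}\,R[O]\ge\frac23\mathbb E_\psi g^2$. $\square$

### C.2 Proof of Theorem 3(b)

Set $\chi=N^4$ and $q=N^2$. Choose $\ell=O(\log N)$ with $\theta^\ell\le N^{-6}$. Divide the chain into $n$ intervals of lengths $\ell_b\in[\ell,2\ell]$. With independent standard complex Gaussians, define

$$\widetilde\psi=2^{-N/2}\chi^{-(n-1)/2}\sum_{x,\alpha}\prod_{b=1}^n\xi^{(b)}_{\alpha_{b-1}x_b\alpha_b}\,|x_1\cdots x_n\rangle .$$

The internal bond indices take $\chi$ values, and the two boundary indices take one value. The bond dimension is at most $\chi4^\ell=N^{O(1)}$.

*Normalisation.* We have $\mathbb E\|\widetilde\psi\|^2=1$. In Wick's formula for $\mathbb E\|\widetilde\psi\|^4$, each interval has a direct or an exchanged pairing. An exchanged interval contributes $2^{-\ell_b}$, and a bond between different pairings contributes $1/\chi$. Thus $\mathbb E\|\widetilde\psi\|^4\le(1+2^{-\ell})^n=1+o(1)$, so $\|\widetilde\psi\|\to1$ in probability.

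*Expansion.* Apply B.2 to $G(\widetilde\psi\widetilde\psi^\dagger)$, with separate bosons for each interval. Below, $B$, $W$, $W'$ and $\Gamma$ refer to one interval. Write $u=(\alpha_{b-1},\alpha_b)$ for the bond indices of $\bar\xi$, and $u'$ for those of $\xi$. As in (5), the interval contributes five types of term:

$$\delta_{uu'},\quad X_A^\dagger|u\rangle\langle u'|X_A,\quad X_{A'}^\dagger|u'\rangle\langle u|X_{A'},\quad X_C^\dagger|u,u'\rangle,\quad\langle u',u|X_C .$$

Here

$$X_A=W^{1/2}\sum_{u,y}|y\rangle|u\rangle\,\mathsf a_{uy},\qquad X_{A'}=W'^{1/2}\sum_{u,x}|x\rangle|u\rangle\,\mathsf b_{ux},$$

$$X_C=\sum_{u,u',x,y}B_{xy}^\dagger\,|u,u'\rangle\,\mathsf a_{ux}\mathsf b_{u'y}.$$

The three operators $X^\dagger X$ are $\sum_kW_k$, $\sum_lW'_l$ and $\sum_{k,l}(\Gamma\Gamma^\dagger)_{kl}$. Each acts trivially on the particles' bond labels. With at most $q$ particles of each kind, (3), (A1) and (A3) give

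$$\|X_A\|^2,\ \|X_{A'}\|^2,\ \|X_C\|^2\le1+q^2\theta^\ell .$$

*Contracting the bonds.* Fix a type $\tau_b$ for each interval and sum over the bond indices. The result is a tensor product of bond operators, placed between tensor products of the maps $X$ or identities. The operator on a bond joining types $\tau$ and $\tau'$ is

$$Z_{\tau\tau'}=\frac1\chi\sum_{\alpha,\alpha'}e^\tau_{\alpha\alpha'}\otimes e^{\tau'}_{\alpha\alpha'} ,$$

where, for the five types in order,

$$e^\tau_{\alpha\alpha'}=\delta_{\alpha\alpha'},\quad|\alpha\rangle\langle\alpha'|,\quad|\alpha'\rangle\langle\alpha|,\quad|\alpha\alpha'\rangle,\quad\langle\alpha'\alpha| .$$

If $\tau=\tau'$, then $Z_{\tau\tau'}$ is the scalar $1$, a rank-one projector, or a unit vector or covector. If $\tau\ne\tau'$, it is a partial isometry multiplied by $\chi^{-1}$ or $\chi^{-1/2}$. The latter factor occurs when exactly one of the two types is among the last two.

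Sum over all sequences of types. On vectors with fewer than $q$ particles of each kind in each interval, the Fock operator has norm at most

$$5\,(1+4\chi^{-1/2})^{n-1}(1+q^2\theta^\ell)^n=5+O(1/N).$$

As in B.5, it follows that

$$\mathbb E\,\mathrm{Tr}\,G(\widetilde\psi\widetilde\psi^\dagger)^{2q}\le4^N(5+O(1/N))^{2q}.$$

Since $q=N^2$, Markov's inequality gives $\|G(\widetilde\psi\widetilde\psi^\dagger)\|\le5+o(1)$ with probability tending to one. Normalising $\widetilde\psi$ and applying (4) proves the claim. $\square$
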